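\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[all]{xy}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,linktocpage=true,citecolor=blue}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Non-Equivalence of Universal Priors\\ on Several Streams
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a single binary sequence, Solomonoff's machine-based prior and Levin's mixture of all enumerable semimeasures agree up to a constant factor. Wood, Sunehag and Hutter showed that the two constructions even give the same class of priors. We prove that the equivalence breaks down, even up to constants, once the data form two or more streams that can be read at different speeds. No Solomonoff prior is then universally dominant. We determine the loss exactly: on long data whose stream lengths differ by a lag $d$, the worst-case excess log-loss of a Solomonoff prior is the prefix complexity of $d$ relative to the halting problem, up to an additive constant. Dominance fails even against a probability distribution on pairs of strings with enumerable cylinder probabilities. Against computable semimeasures it holds for two streams and fails for three.
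\def\contentsname{\centering\normalsize Contents}
\tableofcontents
\end{abstract}

\newpage
\section{Introduction}

Universal induction usually takes the data to be one binary sequence. Often there are several, such as the records of different sensors, and the learner has seen more of some than of others. The streams can be interleaved, but a prior on the result depends on the order in which the bits happened to be read. A prior that depends only on what has been seen is a function of a tuple $x=(x^1,\dots,x^k)$ of strings.

The three standard definitions of a universal prior all make sense for tuples. A Solomonoff prior $M(x)$ is the probability that a universal machine with $k$ output tapes, fed with coin flips, prints an extension of $x$ \cite{Sol64}. A universal mixture $\xi(x)$ is a weighted sum of all enumerable semimeasures \cite{ZL70}. A universally dominant semimeasure is an enumerable semimeasure that is largest up to a constant factor. Section \ref{sec:def} gives the details.

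For $k=1$ these priors dominate each other \cite{ZL70}. This fact is what makes random programs an optimal source of hypotheses. Wood, Sunehag and Hutter \cite{WSH} refined it: the first two definitions give the same class, and the third a strictly larger one. They asked for a better understanding of the difference, and whether it matters for induction. Their equivalence has since been extended to non-uniform input measures \cite{Ste17} and to hierarchical priors \cite{You26}.

We show that for $k\ge2$ the choice of definition matters, and we measure how much. The regret $R(x)=\log(\xi(x)/M(x))$ is the excess cumulative log-loss of $M$ over $\xi$. The lag $\Delta(x)\in\Z^{k-1}$ records the differences between the lengths of the streams. Our main result (Theorem \ref{thm:main}) is that, for every lag $d$,
\[
  \limsup_{\Delta(x)=d}\ \log\frac{\xi(x)}{M(x)}\;=\;K'(d)+O(1),
\]
where $K'$ is prefix complexity relative to the halting problem. So no Solomonoff prior is universally dominant, and the classical equivalence holds on a set of lags exactly when that set is finite. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}.

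The cause is that a program cannot take back its output. A semimeasure can promise uniform statistics at many lags at once, and decide later how the streams are correlated. A program that helps to keep two of these promises has printed too much, and the later decision is likely to refute it.

The separation does not rest on a generous definition of semimeasure. Section \ref{sec:dist} obtains it from a probability distribution on pairs of strings. Section \ref{sec:comp} treats computable semimeasures, against which the worst-case regret at length $n$ is $(k-2)\log n+O(\log\log n)$. With infinitely many streams, as in classification, a Solomonoff prior can do as badly as coin flipping on data that cost a universal mixture $O(1)$ bits.

The closest earlier work that we know of is as follows. Levin \cite{Lev12} distinguishes general enumerable semimeasures, viewed as concave functionals, from those generated by machines, and notes that the distinction disappears on the cylinders of a single tree. Karpovich \cite{Kar10} showed that the monotone complexity of a pair of strings can exceed their total length by a logarithmic term. Like the theorem of G\'acs \cite{Gac83}, this separates shortest programs from $M$, whereas we separate $M$ from $\xi$. As in \cite{Gac83}, we build a semimeasure while watching the machine. We also use digital nets \cite{Fau82,Nie92}, the ``golden run'' method of Nies \cite{Nies05}, and the idea of testing proposed increases with the halting oracle from the proof that $\limsup_nK(d\,|\,n)=K'(d)+O(1)$ in \cite{BMSV}.

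Figure \ref{fig} shows the relations between the three classes.

\begin{figure}[h]
\begin{displaymath}
\xymatrix{
&\text{Universally Dominant}&\\
\text{Universal Mixture}\ar[ur]^{\text{subset}}\ar@{.}[rr]_{\text{disjoint (Corollary \ref{cor:main})}}
&&\text{Solomonoff Prior}\ar@{.}[ul]_{\text{disjoint}}
}
\end{displaymath}
\caption{Universal priors on $k\ge2$ streams.}\label{fig}
\end{figure}

\section{Definitions}\label{sec:def}

Fix $k\ge2$ and let $\B=\{0,1\}$. A \emph{tuple} is an element $x=(x^1,\dots,x^k)$ of $(\B^*)^k$. Its vector of lengths is $\ell(x)\in\N^k$, and $\epsilon$ denotes both the empty string and the tuple of empty strings. Concatenation $xy$, the prefix order $x\sqsubseteq y$ and inequalities between vectors are understood componentwise. Two tuples are \emph{incompatible} if they have no common extension. We write $x0_j$ and $x1_j$ for $x$ with a bit appended to stream $j$.

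The \emph{lag} of a vector $a\in\Z^k$ is $\Delta(a):=(a_2-a_1,\dots,a_k-a_1)$, and $\Delta(x):=\Delta(\ell(x))$. Upper and lower limits over $\Delta(x)=d$ are taken as the lengths tend to infinity. Logarithms are binary. A nonnegative function is \emph{enumerable} if it is the pointwise limit of a nondecreasing computable sequence of nonnegative rational-valued functions.

\begin{definition}[Semimeasure]
A semimeasure on $k$ streams is a function $\nu:(\B^*)^k\to[0,1]$ such that
\begin{equation}\label{eq:semi}
 \nu(x)\ \ge\ \nu(x0_j)+\nu(x1_j)\qquad\text{for all $x$ and $j$.}
\end{equation}
It is \emph{gapless} if equality always holds, and a \emph{measure} if also $\nu(\epsilon)=1$. We say that $\nu$ \emph{dominates} $\nu'$ if $\nu\ge c\nu'$ for some $c>0$.
\end{definition}

Thus $\nu$ is an ordinary semimeasure in whatever order the streams are read. The predictions $\nu(xb_j)/\nu(x)$ accumulate log-loss $\log(\nu(\epsilon)/\nu(x))$ on the way to $x$, independently of that order. We do not normalise these predictions.

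\begin{lemma}
The enumerable semimeasures can be effectively enumerated.
\end{lemma}
\begin{proof}
For a finitely supported rational function $g\ge0$, the least function $\hat g\ge g$ satisfying \eqref{eq:semi} has finite support and is computed by the backward recursion
\[
 \hat g(x)=\max\Bigl\{g(x),\ \max_j\bigl(\hat g(x0_j)+\hat g(x1_j)\bigr)\Bigr\}.
\]
List all enumerable functions $g$, each with finitely supported approximations $0=g_0\le g_1\le\cdots$. Replace $g_t$ by $\hat g_t$, and stop updating before $\hat g_t(\epsilon)$ exceeds $1$. The limit is an enumerable semimeasure. If $g$ is a semimeasure then $g_t\le\hat g_t\le g$, so the limit is $g$.
\end{proof}

Our monotone machines have a one-way input tape, a work tape and $k$ one-way write-only output tapes. For such a machine $T$, let $\lambda_T(x)$ be the probability that the output extends $x$ when the input consists of fair coin flips. This is an enumerable semimeasure. As in \cite{WSH}, a machine $U$ is \emph{universal} if it simulates the $i$th machine after reading a computable prefix-free code for $i$.

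\begin{definition}[Universal priors]
A \emph{Solomonoff prior} is $\lambda_U$ for a universal $U$. A \emph{universal mixture} is $\sum_iw_i\nu_i$, where $\nu_1,\nu_2,\dots$ is an effective enumeration of the enumerable semimeasures and the weights $w_i>0$ are enumerable with $\sum_iw_i\le1$. An enumerable semimeasure is \emph{universally dominant} if it dominates all enumerable semimeasures. The three classes are denoted $\cU_M$, $\cU_\xi$ and $\cU_\delta$.
\end{definition}

Clearly $\cU_\xi\subseteq\cU_\delta$, and a Solomonoff prior dominates every $\lambda_T$. We fix $M=\lambda_U\in\cU_M$ and $\xi\in\cU_\xi$, and define the \emph{regret}
\[
 R(x):=\log\frac{\xi(x)}{M(x)} .
\]
It is bounded below. It changes by $O(1)$ if we replace $M$ by another Solomonoff prior, or $\xi$ by any universally dominant semimeasure. Constants may depend on $k$, $U$ and $\xi$. We write $M_t(x)$ for the probability that the output of $U$ extends $x$ within $t$ steps.

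Prefix complexity is denoted $K$, and $K'$ is prefix complexity with the halting problem $\emptyset'$ as oracle. We use two classical results.

\begin{lemma}[Levin; {\cite{ZL70}, \cite[Theorem 4.5.2]{LV08}}]\label{lem:levin}
Let $\rho$ be an enumerable semimeasure on the words over a finite alphabet, that is, $\rho(\epsilon)\le1$ and $\rho(z)\ge\sum_a\rho(za)$. Then some monotone machine with one output tape prints an extension of $z$ with probability $\rho(z)$, for every $z\ne\epsilon$.
\end{lemma}

\begin{lemma}[Coding theorem; \cite{LV08}]\label{lem:coding}
Let $f\ge0$ be a function on $\Z^{k-1}$ with $\sum_df(d)<\infty$. If $f$ is enumerable then $f(d)=O(2^{-K(d)})$. If $f$ is enumerable relative to $\emptyset'$ then $f(d)=O(2^{-K'(d)})$.
\end{lemma}

\section{Solomonoff priors are dominant along computable reading orders}\label{sec:upper}

A \emph{reading order} is a word or sequence over $\{1,\dots,k\}$, telling which stream supplies each successive bit. It \emph{passes through} $a\in\N^k$ if some prefix contains each letter $j$ exactly $a_j$ times. We show here that a machine can match $\xi$ by guessing a reading order that passes through $\ell(x)$.

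\begin{lemma}\label{lem:order}
Let $\alpha$ be an enumerable semimeasure on words over $\{1,\dots,k\}$. Let $\alpha[a]$ be the sum of $\alpha(\sigma)$ over the words $\sigma$ that contain each $j$ exactly $a_j$ times. Then there is $c>0$ with
\[
  M(x)\ \ge\ c\,\alpha[\ell(x)]\,\xi(x)\qquad\text{for all }x.
\]
\end{lemma}
\begin{proof}
For a word $\sigma$ and a binary string $z$ of the same length, let $x(\sigma,z)$ be the tuple obtained by appending $z_i$ to stream $\sigma_i$ for $i=1,2,\dots$. By \eqref{eq:semi},
\[
 \rho(\sigma,z):=\alpha(\sigma)\,\xi(x(\sigma,z))
\]
is an enumerable semimeasure over the alphabet $\{1,\dots,k\}\times\B$. Let $T$ simulate the machine given by Lemma \ref{lem:levin}, and write $b$ on tape $j$ whenever that machine prints $(j,b)$. For each $\sigma$ counted in $\alpha[\ell(x)]$ there is one $z$ with $x(\sigma,z)=x$, and the corresponding events are disjoint. Hence $\lambda_T(x)\ge\alpha[\ell(x)]\xi(x)$, and $M$ dominates $\lambda_T$.
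\end{proof}

For a lag $d=(d_2,\dots,d_k)$ put $d_1:=0$. To \emph{steer towards $d$} from the vector $a$ means to read from the least stream $j$ that minimises $a_j-d_j$. Steering towards $d$ forever passes through every $a'\ge a$ of lag $d$. Indeed, the numbers $a'_j-d_j$ are all equal, so until $a'$ is reached we only increase coordinates that are below those of $a'$.

\begin{lemma}\label{lem:upper}
\begin{enumerate}
\item[(a)] $R(x)\le K(\Delta(x))+O(1)$ for all $x$.
\item[(b)] $\limsup_{\Delta(x)=d}R(x)\le K'(d)+O(1)$ for all $d$.
\item[(c)] $M$ dominates every gapless enumerable semimeasure.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma \ref{lem:order} to the mixture, with weights $2^{-K(d)}$, of the orders that steer towards $d$ from the start.

(b) Draw an infinite sequence $\pi$ of fair coin flips. At step $n$, run the self-delimiting oracle machine that defines $K'$ for $n$ steps on $\pi$, using as oracle the part of $\emptyset'$ enumerated in $n$ steps. If it outputs a lag, steer towards that lag; otherwise steer towards $0$. This defines a computable measure $\alpha$ on reading orders.

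Let $p$ be a shortest $\emptyset'$-program for $d$. There is $n_0$ such that, whenever $\pi$ begins with $p$, all steps from $n_0$ onwards steer towards $d$. So $\alpha[a]\ge2^{-K'(d)}$ for every $a$ of lag $d$ whose entries are at least $n_0$. Now apply Lemma \ref{lem:order}.

(c) Let $\nu$ be gapless and enumerable. By (a) there is $c>0$ with $M(y)\ge c\nu(y)$ for all $y$ of lag $0$. Sum this over the extensions $y$ of $x$ with $\ell(y)=(n,\dots,n)$, for some large $n$.
\end{proof}

By (c), $M$ dominates every computable measure. So Solomonoff's convergence theorem \cite{Sol78} still applies along every reading order.

\section{No Solomonoff prior is universally dominant}\label{sec:lower}

We now show that Lemma \ref{lem:upper}(b) is tight for every lag. We first find many ways to correlate the streams that all look uniform at many lags. We then use them to penalise any program that serves two lags at once. Finally, a recursion turns this penalty into a bound for each individual lag.

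Fix $Q=2^h\ge k$ and identify $\B^h$ with the field $F$ of $Q$ elements, which we call \emph{letters}. For $a\in\N^k$, let $F^a$ be the set of tuples with exactly $a_j$ letters in stream $j$. Put
\[
 A_m:=\{a\in\N^k: a_1+\dots+a_k=m\},\qquad \bar m:=(m,\dots,m).
\]
The next lemma is the standard polynomial construction of a digital net \cite{Fau82,Nie92}.

\begin{lemma}\label{lem:net}
From $m\ge1$ one can compute a linear subspace $N_m\subseteq F^{\bar m}$ with $Q^m$ elements and the following properties.
\begin{enumerate}
\item[(i)] If $z\in F^{\bar m}$, $a\in A_m$ and $u\in F^a$, then exactly one element of $z+N_m$ extends $u$.
\item[(ii)] If $u\in F^a$ with $a\le\bar m$ and $a_1+\dots+a_k>m$, then for at least half of all $z\in F^{\bar m}$ no element of $z+N_m$ extends $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose distinct $\beta_1,\dots,\beta_k\in F$. Map a polynomial $\varphi\in F[X]$ of degree less than $m$ to the tuple whose $j$th stream lists the coefficients of $\varphi$ in the basis $1,(X-\beta_j),\dots,(X-\beta_j)^{m-1}$. Let $N_m$ be the image.

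Let $a\in A_m$. If the first $a_j$ letters vanish in every stream $j$, then $\varphi$ is divisible by $\prod_j(X-\beta_j)^{a_j}$, which has degree $m$, so $\varphi=0$. Truncation is therefore an injective linear map from $N_m$ to $F^a$. Both sets have $Q^m$ elements, which gives (i).

For (ii), take $z$ uniformly at random. For each $y\in N_m$, the tuple $z+y$ extends $u$ with probability at most $Q^{-m-1}$. The union of these events has probability at most $1/Q\le1/2$.
\end{proof}

Until the end of Lemma \ref{lem:lower}, fix a coset $\Lambda$ of $hk\,\Z^{k-1}$ in $\Z^{k-1}$. We build a semimeasure out of the following pieces.

\begin{definition}[Cells]
A \emph{closed cell} $(s,w)$ has a \emph{base} tuple $s$ and a rational \emph{weight} $w>0$. It contributes $w$ to each $x\sqsubseteq s$ and $0$ elsewhere.

An \emph{open cell} $(s,w,m)$ has in addition an integer $m\ge1$. If $\ell(x)\le\ell(s)+ha$ for some $a\in A_m$, it contributes
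\begin{equation}\label{eq:open}
 wQ^{-m}\cdot\#\{y\in z+N_m: x\sqsubseteq sy\}
\end{equation}
to $x$. Otherwise it contributes $0$. Its \emph{requests} are the tuples $su$ with $u\in F^a$ and $a\in A_m$. It \emph{offers} the lags of its requests.
\end{definition}

By Lemma \ref{lem:net}(i), the count in \eqref{eq:open} equals $\#\{u\in F^a:x\sqsubseteq su\}$. So it does not depend on $z$, and we may postpone the choice of $z$. The contribution of a cell satisfies \eqref{eq:semi}, because \eqref{eq:semi} is preserved when a function is set to zero outside a downward closed set. Different $a\in A_m$ give different lags. Thus an open cell has $Q^m$ requests at each lag that it offers, and contributes $wQ^{-m}$ to each.

We start from the single closed cell $(\epsilon,1)$ and use three moves.
\begin{description}
\item[Split.] Replace a closed cell $(s,w)$ by $(s0_1,w')$ and $(s1_1,w-w')$, where $0<w'<w$.
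\item[Open.] Given a finite $D\subset\Lambda$ and $n\in\N$, replace a closed cell $(s,w)$ by an open cell $(s',w,m)$ that offers every lag in $D$, where $s\sqsubseteq s'$ and all streams of $s'$ have length at least $n$.
\item[Close.] Choose $z$ and replace an open cell $(s,w,m)$ by the closed cells $(sy,wQ^{-m})$, $y\in z+N_m$.
\end{description}
Opening is always possible. Fix $d^0\in\Lambda$ and pad $s$ with zeros to a long enough $s'$ of lag $d^0$. For $d=d^0+hk\,(t_2,\dots,t_k)\in D$, put $t_1:=0$ and $a_j:=kt_j-\sum_it_i+L$. If $L$ is large enough and $m:=kL$, then for every $d\in D$ we have $a\in A_m$ and $\Delta(\ell(s')+ha)=d$.

Every move preserves the total weight, keeps the bases pairwise incompatible, and does not decrease the total contribution to any $x$. Hence for any computable sequence of moves, the total contribution converges to an enumerable semimeasure.

We choose the moves while watching $U$, which has run for $t$ steps on each input at stage $t$. An infinite input \emph{serves} the lag $d$ in an open cell $b=(s_b,w_b,m_b)$ if its output so far extends a request of $b$ of lag $d$. Such an input is \emph{assigned} to the lag that it served first in $b$, counting in steps of $U$ and breaking ties lexicographically. At the current stage, let
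\begin{align*}
 P_b(d)&:=\text{the probability of being assigned to $d$ in $b$},\\
 E_b&:=\text{the probability of serving at least two lags in $b$}.
\end{align*}
These rational numbers are computable from the stage and do not decrease while $b$ exists. Since the bases are pairwise incompatible, the current open cells satisfy
\begin{equation}\label{eq:total}
 \sum_b\sum_dP_b(d)\le1 .
\end{equation}

\begin{lemma}\label{lem:close}
The shifts $z$ can be chosen effectively so that the sum of $E_b$ over all Close moves ever made, each taken at the stage of the move, is at most $2$.
\end{lemma}
\begin{proof}
Suppose that we close $b=(s,w,m)$. Consider an input that serves two lags in $b$, given by $a\ne a'$ in $A_m$. Its output extends $su$ for some $u\in F^{\max(a,a')}$, and $u$ has more than $m$ letters. By Lemma \ref{lem:net}(ii), for at least half of all $z$ this output is incompatible with all the new bases. In that case call the input \emph{eliminated}. By averaging, some $z$ eliminates inputs of probability at least $E_b/2$, and we find it by finite search.

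The output of an eliminated input is incompatible with all current bases, and every later base extends a current one. So no input is eliminated twice, and $\sum E_b/2\le1$.
\end{proof}

We always choose $z$ in this way. The next lemma is the main step.

\begin{lemma}\label{lem:lower}
There are an enumerable semimeasure $\nu$ and a function $f_\infty\ge0$ on $\Z^{k-1}$, enumerable relative to $\emptyset'$, such that $\sum_df_\infty(d)\le3$ and
\[
 \liminf_{\Delta(x)=d}\frac{M(x)}{\nu(x)}\ \le\ f_\infty(d)\qquad\text{for all }d\in\Lambda .
\]
Here the ratio is $\infty$ when $\nu(x)=0$.
\end{lemma}
\begin{proof}
A \emph{table} is a nonnegative rational function $f$ on $\Z^{k-1}$ whose support is a finite subset of $\Lambda$. It represents the guess that $M$ supplies at least $f(d)$ times what is requested at lag $d$. A \emph{portion} is a set of cells. When a move replaces one of its cells, the new cells belong to the same portion, so its total weight never changes. The value of a portion $\cC$ under the guess $f$ is
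\[
 V_f(\cC):=\sum_{b\in\cC\text{ open}}\ \sum_d\max\{P_b(d),\,f(d)w_b\}.
\]
It does not decrease as long as no move is made in $\cC$. Fix a computable list $(d_j,q_j,n_j)_{j\ge1}$ of all triples in $\Lambda\times\mathbb{Q}_{>0}\times\N$, and put
\[
 \theta_i:=3-2^{-i},\qquad\gamma_i:=2^{-i-2},\qquad\eta_i:=\gamma_i/3 .
\]
Then $\theta_{i+1}=\theta_i+2\gamma_i$ and $(1-\eta_i)(\theta_i+\gamma_i)\ge\theta_i$.

\medskip\noindent\emph{The procedure.}
A call $\mathrm{Run}(i,f,n,\cC)$ receives a depth $i$, a table $f$, a length $n$, and a portion $\cC$ of closed cells with total weight $w$. Whenever it opens a cell, it does so for the support of $f$ and the length $n$.

If $\sum_df(d)\ge3$, the run opens all its cells and returns. Otherwise it operates \emph{slots} $j=1,2,\dots$ in parallel. Let $f^j$ be $f$ with its value at $d_j$ replaced by $\max\{f(d_j),q_j\}$, and let $v:=2^{-j}\eta_iw$. Slot $j$ acts as follows.
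\begin{enumerate}
\item Take a portion $\cD$ of weight $v$ from the unused cells of $\cC$, splitting one cell if necessary.
\item Call $\mathrm{Run}(i+1,f^j,\max\{n,n_j\},\cD)$ and wait for it to return.
\item Wait for a stage $t$ at which $M_t(x)\ge q_jw_bQ^{-m_b}$ for every $b\in\cD$ and every request $x$ of $b$ with lag $d_j$.
\item If $\sum_{b\in\cD}E_b>\gamma_iv$, close all cells of $\cD$ and go to step 2. Otherwise set $\cD$ aside as \emph{finished} and go to step 1.
\end{enumerate}
As soon as the finished portions of all its slots have total weight at least $(1-\eta_i)w$, the run stops its slots and all runs below them. It then opens the remaining closed cells of $\cC$ and returns.

Step 1 is always possible, since less than $(1-\eta_i)w$ is finished and the other slots hold at most $\eta_iw-v$. We start $\mathrm{Run}(0,0,0,\{(\epsilon,1)\})$ and dovetail all active slots of all active runs. This gives a computable sequence of moves. Let $\nu$ be the resulting enumerable semimeasure.

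\medskip\noindent\emph{Claim 1. When $\mathrm{Run}(i,f,n,\cC)$ returns, every cell of $\cC$ is open, offers the support of $f$, and has a base whose streams have length at least $n$. Moreover $V_f(\cC)\ge\theta_iw$.}

Each of these cells was opened by this run or by a run below it, whose table and length are at least $f$ and $n$. This proves the first assertion.

We prove the second by induction on the time of return. It is immediate if $\sum_df(d)\ge3$. Otherwise, consider the moment at which slot $j$ finishes a portion $\cD$. By induction, $V_{f^j}(\cD)\ge\theta_{i+1}v$. Every $b\in\cD$ offers $d_j$, so by step 3 the probability of serving $d_j$ in $b$ is at least $q_jw_b$. An input that serves $d_j$ is either assigned to $d_j$ or serves two lags. Hence $q_jw_b\le P_b(d_j)+E_b$, and
\[
 V_f(\cD)\ \ge\ V_{f^j}(\cD)-\sum_{b\in\cD}E_b\ \ge\ (\theta_i+\gamma_i)v .
\]
Finished portions are not touched while the run is active. So at its return $V_f(\cC)\ge(1-\eta_i)(\theta_i+\gamma_i)w\ge\theta_iw$, which proves the claim.

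\medskip
Call a run \emph{permanent} if it never returns and is never stopped. The table of a permanent run has sum less than $3$. The initial run is permanent, since its return would give $V_0\ge2$, contrary to \eqref{eq:total}. Call a triple $(d,q,n)$ \emph{valid} if $M(x)>q\nu(x)$ for every $x$ of lag $d$ whose streams have length at least $n$.

\medskip\noindent\emph{Claim 2. Each slot of a permanent run eventually waits forever in step 2 or in step 3. If its triple is valid, it waits forever in step 2.}

The slot finishes only finitely many portions, since each has the same weight $v>0$. By Lemma \ref{lem:close}, it takes the first branch of step 4 at most $2/(\gamma_iv)$ times. So it eventually waits forever. Each of the finitely many requests $x$ in step 3 has lag $d_j$, has streams of length at least $n_j$ by Claim 1, and satisfies $\nu(x)\ge w_bQ^{-m_b}$. If the triple is valid, then $M(x)>q_jw_bQ^{-m_b}$ for all of them, so this wait ends. This proves the claim.

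\medskip\noindent\emph{The function $f_\infty$.}
If a slot of a permanent run waits forever in step 2, the run that it called last is permanent. Define permanent runs $G_0,G_1,\dots$ as follows. Let $G_0$ be the initial run. If slot $j$ of $G_{j-1}$ waits forever in step 2, let $G_j$ be the run that it called last. Otherwise let $G_j:=G_{j-1}$.

This sequence is computable from $\emptyset'$. To find $G_j$, ask for $t=0,1,\dots$ whether the slot enters a step after stage $t$. By Claim 2 the answer is eventually negative, and the state of the slot at that stage determines $G_j$.

The tables of $G_0,G_1,\dots$ are nondecreasing, and each has sum less than $3$. Their limit $f_\infty$ is therefore enumerable relative to $\emptyset'$ and has sum at most $3$.

Finally, let $d\in\Lambda$ and let $q$ be a positive rational below $\liminf_{\Delta(x)=d}M(x)/\nu(x)$. Then $(d,q,n)$ is valid for some $n$; say it is the $j$th triple. By Claim 2, $G_j$ was called by slot $j$ of $G_{j-1}$, so its table is at least $q$ at $d$. Thus $f_\infty(d)\ge q$.
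\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $k\ge2$. For every Solomonoff prior $M$ and every universal mixture $\xi$ on $k$ streams there is a constant $C$ such that
\[
 \Bigl|\ \limsup_{\Delta(x)=d}\ \log\frac{\xi(x)}{M(x)}\ -\ K'(d)\ \Bigr|\ \le\ C
 \qquad\text{for all }d\in\Z^{k-1}.
\]
The same holds with any universally dominant semimeasure in place of $\xi$.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:upper}(b). For the lower bound, take $\nu$ and $f_\infty$ from Lemma \ref{lem:lower}. Then $\xi$ dominates $\nu$, and $f_\infty(d)=O(2^{-K'(d)})$ by Lemma \ref{lem:coding}. This gives the bound for $d\in\Lambda$, and there are only finitely many cosets $\Lambda$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] $\cU_M\cap\cU_\delta=\emptyset$. In particular no Solomonoff prior is a universal mixture.
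\item[(b)] $M$ dominates $\xi$ on the tuples with lag in a set $D$ if and only if $D$ is finite.
\item[(c)] For an enumerable $g\ge0$, there is $c>0$ with $M(x)\ge c\,g(\Delta(x))\,\xi(x)$ for all $x$ if and only if $\sum_dg(d)<\infty$.
\item[(d)] There are $k$ infinite sequences and a reading order along which $R$ is unbounded.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\sum_d2^{-K'(d)}\le1$, Theorem \ref{thm:main} gives (a) and the ``only if'' parts of (b) and (c). The ``if'' parts follow from Lemmas \ref{lem:upper}(a) and \ref{lem:coding}.

For (d), fix a tuple $x$. A machine can simulate $U$, wait until the output extends $x$, and print what follows. So $M(xy)=O(M(y))$, with a constant depending on $x$. Next, give each tuple compatible with $x$ the value $\xi(y)$, where $y$ is its part beyond $x$, and give all other tuples the value $0$. This is an enumerable semimeasure, so $\xi(y)=O(\xi(xy))$. By (a), $R$ is therefore unbounded on the extensions of $x$. Choose $x_1\sqsubseteq x_2\sqsubseteq\cdots$ with all lengths tending to infinity and $R(x_i)\ge i$, and a reading order passing through each $\ell(x_i)$.
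\end{proof}

\section{Not all enumerable probability distributions are dominated}\label{sec:dist}

On one stream, every semimeasure with $\nu(\epsilon)=1$ describes a random finite or infinite sequence. On several streams, \eqref{eq:semi} does not guarantee this. One might hope to restore Levin's lemma, up to a constant, by admitting only semimeasures that do describe a random object. We show that this fails already for $k=2$. The proof also bounds the lengths at which the regret appears.

\begin{definition}[Distribution]
A \emph{distribution} is a function of the form $P(x)=\Pr(x\sqsubseteq Y)$, where $Y$ is a random $k$-tuple of finite or infinite binary sequences.
\end{definition}

Every $\lambda_T$ is an enumerable distribution, and every distribution is a semimeasure.

\begin{lemma}\label{lem:dist}
Let $k=2$. There are distributions $P_m$, $m\ge2$, enumerable uniformly in $m$, each given by a random pair of finite strings, with the following property. For some $x$ of lag $O(m\log m)$ and lengths $O(m^2\log m)$,
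\[
 M(x)\le\frac8m\,P_m(x).
\]
\end{lemma}
\begin{proof}
In this proof $Q=2^h$ is the least power of two with $Q\ge m(2m+1)$, and letters are elements of $F=\B^h$. We move finitely many weighted particles on pairs of strings. There are \emph{carriers} of total weight $1$, and a reserve of weight $1$ from which \emph{helpers} are drawn. Everything starts at $\epsilon$. The current value of $P_m(x)$ is half the weight lying on extensions of $x$.

We make two kinds of change. The first moves a particle, or part of it, to an extension of its position. The second, an \emph{exchange}, takes two particles of equal weight at $\sigma(u,\epsilon)$ and $\sigma(\epsilon,c)$ to $\sigma(u,c)$ and $\sigma$ respectively. Neither change decreases any $P_m(x)$. For an exchange, this is because a prefix of either old position is a prefix of $\sigma(u,c)$, and a prefix of both is a prefix of $\sigma$. There will be finitely many changes, so $P_m$ is an enumerable distribution of the required kind.

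We play at most $2m+1$ rounds. At the start of a round, the carriers are spread uniformly over a set $S$ of pairs with a common length vector of lag $0$. Initially $S=\{\epsilon\}$. Spread them uniformly over the pairs $s(u,\epsilon)$ with $s\in S$ and $u=u_1\dots u_m\in F^m$. Each carrier now has weight $e:=1/(|S|Q^m)$.

The round has phases $r=1,\dots,m$. Phase $r$ builds a bijection $\pi_r:F\to F$, and appends to the second stream of each carrier the letter $v_r$ with $\pi_r(v_r)=u_{m+1-r}$. Let
\[
 \Sigma_r:=\{s(u_1\dots u_{m-r},\,v_1\dots v_{r-1}): s\in S,\ u_i,v_i\in F\}.
\]
At the start of phase $r$, for each $\sigma\in\Sigma_r$ and each letter $g$, exactly one carrier extends $\sigma$ and has $u_{m+1-r}=g$. Its position has the form $\sigma(u',\epsilon)$. Place a new helper of weight $e$ at each $\sigma\in\Sigma_r$. This uses weight $1/Q$, so the reserve suffices for all phases of all rounds. Then treat the letters $c\in F$ in turn.
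\begin{enumerate}
\item Move each of these helpers from $\sigma$ to $\sigma(\epsilon,c)$.
\item Unless $c$ is the last letter, wait until $M_t(\sigma(\epsilon,c))\ge4e/m$ for all $\sigma\in\Sigma_r$. An input \emph{responds} at $(r,c)$ if its output now extends one of these pairs. The response is \emph{committed} if the output also contains a complete letter in the position of $u_{m+1-r}$.
\item Choose $\pi_r(c)$ among the letters not yet used as values of $\pi_r$. Unless $c$ is last there are at least two, so we can arrange that at least half of the committed responses, by probability, have a letter other than $\pi_r(c)$ in that position. Call these inputs \emph{eliminated}.
\item For each $\sigma$, exchange its helper with the carrier above $\sigma$ that has $u_{m+1-r}=\pi_r(c)$. The carrier receives the letter $c$ and the helper returns to $\sigma$.
\end{enumerate}
The positions of the carriers after phase $m$ form the next set $S$. The output of an eliminated input is incompatible with all of them, so that input responds in no later round.

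Suppose that a round is completed. The responses at each $(r,c)$ with $c$ not last have probability at least $|\Sigma_r|\cdot4e/m=4/(mQ)$. So the expected number of responses in the round is at least $4(Q-1)/Q\ge2$. An input responds at most once in each phase. After responding in phase $r$ it has printed $u_1\dots u_{m-r}$, so all its later responses in the round are committed. The expected number of committed responses is therefore at least $1$. At least half of this amount leads to elimination, and each input is counted at most $m$ times. Hence the round eliminates inputs of probability at least $1/(2m)$.

At most $2m$ rounds can thus be completed, so some wait in step 2 lasts forever. For one of the pairs $x$ involved, $M(x)\le4e/m$ while $P_m(x)\ge e/2$. Its lag is at most $hm$ in absolute value, and its lengths are at most $(2m+1)hm$.
\end{proof}

\begin{theorem}\label{thm:dist}
Let $k=2$. There is a random pair of finite strings whose distribution $P$ is enumerable and is not dominated by $\lambda_T$ for any machine $T$. Moreover, as $n\to\infty$,
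\begin{align*}
 \sup_{|\Delta(x)|\le n}\log\frac{P(x)}{M(x)}&=\log n+O(\log\log n),\\
 \max_{\ell(x)\le(n,n)}\log\frac{P(x)}{M(x)}&\ge\tfrac12\log n-O(\log\log n).
\end{align*}
\end{theorem}
\begin{proof}
Take $P:=\sum_{i\ge1}P_{2^i}/(i(i+1))$. The lower bounds follow from Lemma \ref{lem:dist}, with $m$ a power of two of order $n/\log n$ and $\sqrt{n/\log n}$ respectively. The upper bound follows from Lemma \ref{lem:upper}(a). Since $M$ dominates every $\lambda_T$, no $\lambda_T$ dominates $P$.
\end{proof}

\section{Computable semimeasures are dominated on two streams but not on three}\label{sec:comp}

The constructions above wait for the machine. On two streams this is unavoidable, as the next lemma shows. From three streams onwards there is a second obstruction, which has nothing to do with computability.

\begin{lemma}\label{lem:complete}
Every semimeasure $\nu$ on two streams satisfies $\nu\le\mu$ for a measure $\mu$ that is computable uniformly from $\nu$.
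\end{lemma}
\begin{proof}
Here $x$ and $y$ denote strings. Put $\mu(\epsilon,\epsilon):=1$, $\mu(x1,\epsilon):=\nu(x1,\epsilon)$ and $\mu(x0,\epsilon):=\mu(x,\epsilon)-\nu(x1,\epsilon)$, and likewise for pairs $(\epsilon,y)$.

We continue by induction on the total length. Suppose that $\mu\ge\nu$ is defined at $(x,y)$, $(xa,y)$ and $(x,yb)$ for $a,b\in\B$, with $\sum_a\mu(xa,y)=\mu(x,y)=\sum_b\mu(x,yb)$. The numbers
\[
 r_a:=\mu(xa,y)-\sum_b\nu(xa,yb),\qquad c_b:=\mu(x,yb)-\sum_a\nu(xa,yb)
\]
are nonnegative by \eqref{eq:semi}, and $r_0+r_1=c_0+c_1$. The $2\times2$ matrix $(e_{ab})$ with row sums $r_a$, column sums $c_b$ and $e_{00}=\min\{r_0,c_0\}$ is nonnegative. Put $\mu(xa,yb):=\nu(xa,yb)+e_{ab}$. This preserves $\mu\ge\nu$ and additivity in both streams.
\end{proof}

The next construction uses parity constraints that are consistent locally but not globally, in the manner of the Popescu--Rohrlich box \cite{PR94}.

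\begin{lemma}\label{lem:parity}
Let $m>k\ge3$. From $m$ one can compute a finitely supported rational semimeasure $\nu_m$ such that, for every distribution $P$, some $x$ of lengths $O(m\log m)$ satisfies $\nu_m(x)>0$ and
\[
 P(x)\ \le\ 2km\binom{m-1}{k-1}^{-1}\nu_m(x).
\]
\end{lemma}
\begin{proof}
Let $A$ be the set of $a\in A_m$ with all entries positive, so that $|A|=\binom{m-1}{k-1}$. Let $Q=2^h$ be the least power of two with $Q\ge|A|^2$, and let $F=\B^h$ with bitwise addition. Given letters $\rho_a$, consider the equations
\[
 y^1_{a_1}+\dots+y^k_{a_k}=\rho_a\qquad(a\in A)
\]
in the letters of $y\in F^{\bar m}$. If the $\rho_a$ are independent and uniform, a fixed $y$ satisfies more than $2km$ of them with probability at most $(|A|/Q)^{2km+1}<Q^{-km}$. There are $Q^{km}$ tuples $y$. So by finite search we find $\rho$ such that every $y$ satisfies at most $2km$ equations.

Let $W_a$ be the set of tuples in $F^a$ whose $k$ last letters sum to $\rho_a$. Let $\mu_a(x)$ be the fraction of $W_a$ that extends $x$. Define $\nu_m(x):=\mu_a(x)$ for any $a\in A$ with $\ell(x)\le ha$, and $\nu_m(x):=0$ if there is no such $a$.

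This is well defined. Suppose that $\ell(x)\le ha$ and $\ell(x)\le ha'$ with $a\ne a'$. Then $a'_j<a_j$ for some $j$, so $x$ does not reach letter $a_j$ of stream $j$. The other letters of a random element of $W_a$ are independent and uniform. So $\mu_a(x)$ is the uniform probability of $x$, and by symmetry so is $\mu_{a'}(x)$. To check \eqref{eq:semi}, use the same $a$ for $x$, $x0_j$ and $x1_j$; if no $a$ fits the last two, their values are $0$.

An outcome of $P$, padded or cut to an element of $F^{\bar m}$, satisfies equation $a$ whenever it extends a member of $W_a$. Hence
\[
 \sum_{a\in A}\sum_{x\in W_a}P(x)\le2km,\qquad\text{whereas}\qquad\sum_{a\in A}\sum_{x\in W_a}\nu_m(x)=|A| .
\]
Some term of these sums gives the required $x$.
\end{proof}

\begin{theorem}\label{thm:comp}
On two streams, $M$ dominates every computable semimeasure. On $k\ge3$ streams, every computable semimeasure $\nu$ satisfies
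\[
 \max_{\ell(x)\le(n,\dots,n)}\log\frac{\nu(x)}{M(x)}\ \le\ (k-2)\log n+O(\log\log n).
\]
For some computable $\nu$ the left side is at least $(k-2)\log n-O(\log\log n)$, and this remains true with any distribution in place of $M$.
\end{theorem}
\begin{proof}
The case $k=2$ follows from Lemmas \ref{lem:complete} and \ref{lem:upper}(c).

Let $k\ge3$. For $e\in\Z^{k-2}$, merge the first $k-1$ streams into one by steering towards the lag $e$. This turns $\nu$ into a semimeasure on two streams. Apply Lemma \ref{lem:complete} and separate the streams again. We get measures $\mu_e$ on $k$ streams, computable uniformly in $e$, with $\mu_e(x)\ge\nu(x)$ whenever the first $k-1$ streams of $x$ have lag $e$. By Lemma \ref{lem:upper}(c), $M$ dominates $\sum_e2^{-K(e)}\mu_e$. If the lengths are at most $n$, then $K(e)\le(k-2)\log n+O(\log\log n)$.

For the lower bound, take $\nu:=\sum_{2^i>k}\nu_{2^i}/(i(i+1))$. Apply Lemma \ref{lem:parity} with $m$ a power of two of order $n/\log n$.
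\end{proof}

\begin{corollary}\label{cor:length}
For every $k\ge2$, the largest regret on streams of length at most $n$ is $\Theta(\log n)$.
\end{corollary}
\begin{proof}
Combine Lemma \ref{lem:upper}(a) with Theorems \ref{thm:dist} and \ref{thm:comp}.
\end{proof}

We end with infinitely many streams of one bit each. This is classification: the data are a finite partial function $\sigma$ from instances in $\N$ to labels in $\B$. Condition \eqref{eq:semi} is imposed for every instance outside the domain of $\sigma$, and a distribution comes from a random partial labelling. The next result adapts the use of lines over a finite field by Feldman and Xiao \cite{FX15} to separate online from private learning. The link with priors over hypotheses is developed in \cite{AMSY}.

\begin{theorem}\label{thm:labels}
There is a computable semimeasure $\nu$ on finite labellings such that, for every distribution $P$ and every $n\ge2$, some labelling $\sigma$ of $n$ instances has $\nu(\sigma)=1/2$ and $P(\sigma)\le2^{1-n}$.
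\end{theorem}
\begin{proof}
For each $n$ take a prime $p>3n2^n$ and a new block of instances, identified with $\{1,\dots,n\}\times\Z_p$. The block contains $p^2$ lines $\{(i,ai+b):1\le i\le n\}$, any two of which share at most one point.

Give each line its own independent uniform labelling. By the Chernoff bound, a fixed labelling of the block extends more than $2^{1-n}p^2$ of these with probability at most $\exp(-2^{-n}p^2/3)<2^{-np}$. So by finite search we can label the lines so that no labelling of the block extends more than $2^{1-n}p^2$ of them. By averaging, some labelled line $\sigma$ has $P(\sigma)\le2^{1-n}$.

Put $\nu(\emptyset):=1$. For $\sigma\ne\emptyset$, put $\nu(\sigma):=1/2$ if $\sigma$ is contained in a labelled line, and $\nu(\sigma):=0$ otherwise. A nonempty $\sigma$ and a new instance lie on at most one common line, so at most one of the two extensions has positive value. Hence $\nu$ satisfies \eqref{eq:semi}.
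\end{proof}

On these data, in any order, a universally dominant semimeasure loses $O(1)$ bits and a Solomonoff prior loses at least $n-1$.

\section{Conclusions}

Solomonoff's and Levin's constructions agree on one stream because the observations form a tree. On two or more streams they give disjoint classes of priors, and only Levin's is universally dominant. The asymptotic price of using random programs is $K'(d)+O(1)$ bits at lag $d$. Up to a constant, a machine can do no better than to guess the lag in the limit and treat the data as a single stream. Convergence for computable measures is unaffected. What is lost is optimality among enumerable predictors and, from three streams onwards, among computable ones.

We have not determined the coefficient of $\log n$ in Corollary \ref{cor:length}. Our bounds place it between $1/2$ and $1$ for two streams, and between $k-2$ and $k-1$ for $k\ge3$. It would also be interesting to know whether a single enumerable distribution attains the bound of Theorem \ref{thm:main} at every lag.

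\end{document}
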